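# THE COMMUNICATION COMPLEXITY OF NON-OVERLAPPING DOMAIN DECOMPOSITION FOR A PLANAR ELLIPTIC BOUNDARY CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic Neumann boundary control problem on a rectangle is divided between two processors, each knowing the data on one half. The diffusion matrix is symmetric and measurable, with eigenvalues in $[1/K,K]$. The number $K>1$ and the control cost are fixed, and local computation is free. The worst-case number of bits that must be exchanged to find the optimal control within $\varepsilon$ in $L^2$ is determined. It is $\varepsilon^{-D/(2-D)+o(1)}$ for deterministic methods and $\varepsilon^{-2D/(4-D)+o(1)}$ for randomized methods, where $D$ is the supremum of the Hausdorff dimensions of $K$-quasicircles. The first exponent is unbounded as $K\to\infty$, while the second is always less than 2. The lower bounds hold for arbitrary transmission conditions and discretizations. The upper bounds use $O(\log(1/\varepsilon))$ rounds of messages.

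**Key Words.** Non-overlapping domain decomposition, elliptic boundary control, communication complexity, measurable coefficients, quasicircles, randomized methods.

## 1. Introduction

Hou and Lee [17] solve an elliptic boundary control problem with bounded measurable coefficients by giving two subdomains to two processors, which exchange Robin interface data. Their method combines the transmission conditions of Lions [20] with the optimization-based approach of [15]. Other decompositions of control problems are studied in [2, 6, 13]. These works analyze particular iterations. We ask how much the processors must tell each other to find the optimal control, whatever method they use.

We answer this question, up to a factor $\varepsilon^{o(1)}$, for the two-square geometry used in the computations of [17] and for equations without convection. For every ellipticity constant, the answer is an explicit function of an extremal dimension from geometric function theory. No single power of $1/\varepsilon$ bounds the communication of deterministic methods for all ellipticity constants, whereas $O(\varepsilon^{-2})$ bits always suffice with randomization. Only communication is counted: subdomain problems are solved exactly, and no claim is made about running time.

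The model of communication goes back to Abelson [1] and Yao [26]. The closest results known to us concern finite-dimensional convex optimization and linear systems [23, 24], and the number of data samples needed to solve a differential equation [16, 25]. Our methods use thresholded iterations [4, 9], the low-rank argument of Bebendorf and Hackbusch [5], adjoint error correction [21], and the von Neumann–Ulam random walk [11] with length-squared sampling [12]. Sampling the remainder of a deterministic approximation is a standard device; see [16]. The randomized lower bound rests on a theorem of Chakrabarti and Regev [7].

Section 2 states the problem and the main theorem, and derives an interface equation. Section 3 estimates the solution and the matrices of that equation. Section 4 constructs the methods, and Section 5 proves the lower bounds.

## 2. Optimal boundary control on two processors

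**2.1. The model problem.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\Omega=(0,1)\times(-1,1)$, with boundary $\Gamma$. The interface $\Gamma_0=(0,1)\times\{0\}$ separates the upper square $\Omega_1$ from the lower square $\Omega_2$, and $\Gamma_i=\Gamma\cap\partial\Omega_i$. We write $[\cdot,\cdot]_G$ for the $L^2(G)$ product and $\|\cdot\|_{m,G}$ for the $H^m(G)$ norm.

Fix $\beta>0$ and $K>1$. The optimal control $\hat p\in L^2(\Gamma)$ minimizes
$$\frac12\|u-U\|_{0,\Omega}^2+\frac\beta2\|p\|_{0,\Gamma}^2$$
subject to
$$-\operatorname{div}(A\nabla u)+cu=f\ \text{ in }\Omega,\qquad (A\nabla u)\cdot\mathbf n=p\ \text{ on }\Gamma. \tag{2.1}$$
The measurable data $(A,c,f,U)$ are *admissible* if $A$ is symmetric with eigenvalues in $[1/K,K]$ and, for $i=1,2$,
$$0\le c\le1,\qquad \int_{\Omega_i}c\ge\frac12,\qquad \|f\|_{0,\Omega_i}\le1,\qquad \|U\|_{0,\Omega_i}\le1 .$$
The forms $a_i[u,v]=\int_{\Omega_i}(A\nabla u\cdot\nabla v+cuv)$ are then uniformly coercive on $H^1(\Omega_i)$. Put $a=a_1+a_2$.

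Constants may depend on $K$, $\beta$ and fixed auxiliary parameters. They are uniform over admissible data and independent of $\varepsilon$.

**2.2. The cost of a decomposition method.**

**Definition 2.1.** In a *decomposition method*, processor $i$ knows $K,\beta,\varepsilon$ and the data on $\Omega_i$. The processors exchange bit strings, each an arbitrary function of the sender's data and the earlier messages. Processor $i$ then outputs $p|_{\Gamma_i}$. The *cost* is the largest total number of bits exchanged. The method has *accuracy* $\varepsilon$ if $\|p-\hat p\|_{0,\Gamma}\le\varepsilon$ for all admissible data. A randomized method may also use private or shared random numbers, and must meet this bound with probability at least $2/3$ for each choice of data.

Let $\operatorname{comm}^{\rm det}(\varepsilon)$ and $\operatorname{comm}^{\rm ran}(\varepsilon)$ be the least costs of deterministic and randomized methods of accuracy $\varepsilon$. The definition covers every finite-precision implementation on these two processors of Robin–Robin iteration, substructuring, or the gradient method of [17]. Adaptive meshes, coarse spaces and nonlocal transmission conditions are allowed.

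Define
$$D=D(K)=\sup\{\dim_H F(\mathbb R):\ F:\mathbb C\to\mathbb C\text{ is }K\text{-quasiconformal}\}.$$
It is known that
$$1\le D(K)\le1+\Big(\frac{K-1}{K+1}\Big)^2<2,\qquad \lim_{K\to\infty}D(K)=2. \tag{2.2}$$
The upper bound is Smirnov's theorem [22], and the limit follows from [14]. See [18] for the behavior near $K=1$.

**Theorem 2.2.** *For the problem of Section 2.1, with any fixed $K>1$ and $\beta>0$,*
$$\lim_{\varepsilon\to0}\frac{\log\operatorname{comm}^{\rm det}(\varepsilon)}{\log(1/\varepsilon)}=\frac{D}{2-D},\qquad
\lim_{\varepsilon\to0}\frac{\log\operatorname{comm}^{\rm ran}(\varepsilon)}{\log(1/\varepsilon)}=\frac{2D}{4-D}.$$
*In each case, every larger exponent is achieved by a method with $O(\log(1/\varepsilon))$ rounds of messages.*

The proof occupies Sections 3–5. Inserting (2.2) gives the following.

**Corollary 2.3.** *The deterministic exponent is at most $(K+K^{-1})/2$ and tends to infinity as $K\to\infty$. The randomized exponent is less than 2 and tends to 2. As $K\to1$, the exponents tend to $1$ and $2/3$, respectively.*

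**2.3. Quasiconformal maps.** We use the following standard facts about $K$-quasiconformal maps $F$ of the plane; see [3].

- **(Q1)** They are quasisymmetric, with distortion function depending only on $K$. Those fixing $0$ and $1$ form a compact family under locally uniform convergence, and are uniformly Hölder continuous with exponent $1/K$ on bounded sets.
- **(Q2)** If $1<K'<K$, then $F=F_2\circ F_1$, where $F_1$ is $K'$-quasiconformal and $F_2$ is $K/K'$-quasiconformal.
- **(Q3)** Composition with $F$ or $F^{-1}$ preserves $H^1_{\rm loc}$. If $F'$ is the Jacobian matrix, then $A_F=(\det F')(F')^{-1}(F')^{-T}$ has eigenvalues in $[1/K,K]$, and
$$\int_GA_F\nabla v\cdot\nabla w=\int_{F(G)}\nabla(v\circ F^{-1})\cdot\nabla(w\circ F^{-1}).$$
- **(Q4)** If $A$ is symmetric with eigenvalues in $[1/K,K]$, every weak solution of $\operatorname{div}(A\nabla v)=0$ in a disc has the form $h\circ F$, with $h$ harmonic and $F$ a $K$-quasiconformal map fixing $0$ and $1$.

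Fact (Q4) is the Stoilow factorization of $v+iv^*$, where $v^*$ is the stream function. This map is $K$-quasiregular because $|\nabla v|^2+|A\nabla v|^2\le(K+K^{-1})A\nabla v\cdot\nabla v$.

**2.4. The optimality system and the interface equation.** For $z=(u,\xi)$ and $y=(v,w)$, set
$$\mathcal A_i(z,y)=a_i[u,v]+\beta^{-1}[\xi,v]_{\Gamma_i}+a_i[\xi,w]-[u,w]_{\Omega_i},\qquad \mathcal A=\mathcal A_1+\mathcal A_2 .$$
The Lagrange multiplier rule gives $\hat p=-\beta^{-1}\xi|_\Gamma$, where $z\in H^1(\Omega)^2$ solves
$$\mathcal A(z,y)=[f,v]_\Omega-[U,w]_\Omega\qquad\forall y\in H^1(\Omega)^2. \tag{2.3}$$
Let $b_i(z,y)=\mathcal A_i(z,(v+\kappa w,w-\kappa v))$ and $b=b_1+b_2$. Completing squares gives
$$b_i(z,z)\ge a_i[u,u]+a_i[\xi,\xi]-\frac1{4\kappa}\big(\beta^{-1}\|u\|^2_{0,\Gamma_i}+\|\xi\|_{0,\Omega_i}^2\big).$$
Fix $\kappa$ so large that the $b_i$ are uniformly coercive.

Call a load $G_i(y)=[\mathbf f,y]_{\Omega_i}+[\mathbf g,y]_{\Gamma_i}$ *regular* if $\mathbf f$ and $\mathbf g$ have $L^2$ norms at most $C$. Then (2.3) has the form
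$$b(z,y)=G_1(y)+G_2(y) \tag{2.4}$$
with regular loads. The principal part of $b_i$ couples the components through a constant invertible matrix, and its other terms contain no derivatives. Thus each component of a solution satisfies a scalar equation with principal part $-\operatorname{div}(A\nabla\,\cdot)$. The other terms contribute volume and boundary sources of $L^2$ norm at most $C\|z\|_1$. The transposed forms have the same properties, so the results below for $b_i$ also hold for them.

Take $C^1$ orthonormal wavelets on $(0,1)$ in each of the two components [10], and multiply those of level $\ell$ by $2^{-\ell/2}$. This gives a Riesz basis $\{\psi_\lambda\}$ of $H^{1/2}(\Gamma_0)^2$; see [8]. Each index has a level $|\lambda|\ge\ell_0$ and a dyadic interval $I_\lambda\subset[0,1]$ of length $2^{-|\lambda|}$. At most four indices share an interval. The support of $\psi_\lambda$ lies within $C|I_\lambda|$ of $I_\lambda$, and
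$$|\psi_\lambda|+|I_\lambda||\psi_\lambda'|\le C,\qquad \int\psi_\lambda=0\quad\text{if }|\lambda|>\ell_0 .$$
We identify the trace of $z$ with its coefficient vector $x\in\ell^2$, where $x_\lambda=|I_\lambda|^{-1}[z,\psi_\lambda]_{\Gamma_0}$. Unmarked norms and the product $\langle\cdot,\cdot\rangle$ refer to $\ell^2$.

Put $\Psi_\lambda(\zeta_1,\zeta_2)=\psi_\lambda(\zeta_1)(1-|\zeta_2|/|I_\lambda|)_+$. For a dyadic interval $J$, let $B_J$ be the concentric open disc of radius $c_0|J|$. Fix $c_0\ge2$ so that $\operatorname{supp}\Psi_\lambda\subset B_{I_\lambda}$. Note that $J\subset I$ implies $B_J\subset B_I$.

Let $z_i(x)\in H^1(\Omega_i)^2$ have trace $x$ and satisfy $b_i(z_i(x),y)=G_i(y)$ for all $y$ vanishing on $\Gamma_0$. Write $H_ix$ for this solution when $G_i=0$. Define
$$(S_ix)_\lambda=b_i(H_ix,\Psi_\lambda),\qquad r_i(x)_\lambda=G_i(\Psi_\lambda)-b_i(z_i(x),\Psi_\lambda).$$
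These values do not depend on the extension of $\psi_\lambda$ that is used. Hence $S_i$ is bounded and coercive on $\ell^2$, and $r_i(x)=g_i-S_ix$ with $g_i=r_i(0)$. Processor $i$ knows $S_i$ and $g_i$. The trace $\hat x$ of the solution of (2.4) satisfies
$$S\hat x=g,\qquad S=S_1+S_2,\quad g=g_1+g_2 .$$
For the transposed forms with loads $G_i^*$, the matrices are $S_i^T$. Using $H_ix$ as the extension shows that the right-hand sides satisfy
$$\langle g_i^*,x\rangle=G_i^*(H_ix). \tag{2.5}$$

## 3. Regularity on the interface

In this section we show that $D$ controls the sparsity of interface data, and we estimate blocks of $S_i$ and $S^{-1}$. Let $\mathcal J_m(Q)$ be the set of dyadic subintervals of $Q$ of length $2^{-m}|Q|$. The letter $\tau$ denotes a positive constant that may change between statements.

**3.1. Summability of traces and fluxes.** The first lemma is a uniform version of Astala's result that $D$ may be defined with Minkowski dimension; see [18, Section 1.2].

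**Lemma 3.1.** *Let $q>D$. Every $K$-quasiconformal $F$ fixing $0$ and $1$ satisfies*
$$\sum_{J\in\mathcal J_m([0,1])}(\operatorname{diam}F(J))^q\le C2^{-\tau m}.$$

PROOF: Fix $q'\in(D,q)$. Cover $F([0,1])$ by finitely many open discs $V_n$ that meet it, with $\sum(\operatorname{diam}V_n)^{q'}$ as small as we please. The smallest closed interval containing $[0,1]\cap F^{-1}(V_n)$ has its endpoints mapped into $\overline{V_n}$. It is covered by at most two dyadic intervals $J$ of comparable length, and quasisymmetry gives $\operatorname{diam}F(J)\le C\operatorname{diam}V_n$. Keeping the maximal intervals, we obtain a finite dyadic partition $\mathcal P$ with
$$\sum_{J\in\mathcal P}(\operatorname{diam}F(J))^{q'}<\tfrac12(\operatorname{diam}F([0,1]))^{q'}.$$
This condition is open in $F$. By compactness, finitely many partitions suffice for all $F$.

Rescale and repeat the construction in each selected interval. The sum over the $n$th generation is at most $C2^{-n}$. Every dyadic interval lies a bounded number of levels below the smallest selected interval containing it. Hence the sum of $(\operatorname{diam}F(J))^{q'}$ over all dyadic $J$ is at most $C$. Since $\operatorname{diam}F(J)\le C|J|^{1/K}$, the lemma follows with $\tau=(q-q')/K$. □

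**Lemma 3.2.** *Let $D<q\le2$, and let $Q\subset[0,1]$ be dyadic. Suppose that $v\in H^1(\Omega\cap B_Q)$ satisfies*
$$[A\nabla v,\nabla\phi]_\Omega=[f,\phi]_\Omega+[g,\phi]_\Gamma+[g_0,\phi]_{\Gamma_0}+[W,\nabla\phi]_\Omega$$
*for all $\phi\in H^1(\Omega)$ supported in $B_Q$, where*
$$\|\nabla v\|_{0,\Omega\cap B_Q}+\|f\|_{0,\Omega}+\|g\|_{0,\Gamma}+|Q|(\|g_0\|_\infty+\|W\|_\infty)\le1 .$$
*Put $E(J)=\|\nabla v\|_{0,\Omega\cap B_J}$ and $\delta(J)=|J|/|Q|+|J|^{1/2}\mathbf 1_{\{B_J\cap\Gamma\ne\emptyset\}}$. Then*
$$\sum_{J\in\mathcal J_m(Q)}(E(J)+\delta(J))^q\le C2^{-\tau m}.$$

PROOF: A bounded number of discs of each level meet $\Gamma$. Therefore
$$\sum_{J\in\mathcal J_m(Q)}\delta(J)^q\le C\big(2^{-m(q-1)}+2^{-mq/2}\big), \tag{3.1}$$
which decays geometrically because $q>1$.

Extend $v$ to $B_Q$ by repeated even reflection in the sides of $\Omega$, and reflect the equation. The eigenvalue bounds on $A$ are preserved. We now take $E(J)$ over the full disc, which changes it by a bounded factor. By the scaled Poincaré and trace inequalities, the right-hand side is at most $C\delta(J)\|\nabla\phi\|_0$ for $\phi\in H_0^1(B_J)$.

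Suppose first that $v$ solves the homogeneous equation in $B_I$. Rescale $I$ to $[0,1]$ and write $v=h\circ F$ by (Q4). Local boundedness of solutions and the Poincaré inequality bound the oscillation of $v$ on $\frac34B_I$ by $CE(I)$. By (Q1), $F(\frac12B_I)$ has distance at least $1/C$ from the complement of $F(\frac34B_I)$. Hence $h$ has Lipschitz constant at most $CE(I)$ on $F(\frac12B_I)$.

For $J\in\mathcal J_m(I)$ with $m\ge3$, we have $2B_J\subset\frac12B_I$. Caccioppoli's inequality and quasisymmetry give
$$E(J)\le C\operatorname*{osc}_{2B_J}v\le CE(I)\operatorname{diam}F(J).$$
By Lemma 3.1, $\sum_{J\in\mathcal J_m(I)}E(J)^q\le C2^{-\tau m}E(I)^q$.

In general, $v$ differs on $B_I$ from a homogeneous solution by an $H_0^1(B_I)$ function whose gradient has norm at most $C\delta(I)$. For a sufficiently large fixed $m_0$, it follows that
$$\sum_{J\in\mathcal J_{m_0}(I)}E(J)^q\le\tfrac12E(I)^q+C\delta(I)^q .$$
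Sum over $I\in\mathcal J_m(Q)$, use (3.1), and iterate. The sums for $m<m_0$ are bounded, so the lemma follows. □

For a vector function, let $E(J)$ include both components. If $I_\lambda=J\subset Q$ and $|\lambda|>\ell_0$, the vanishing mean of $\psi_\lambda$ and the trace and Poincaré inequalities give the first estimate below. The second follows from the size and support of $\Psi_\lambda$:
$$|x_\lambda|\le CE(J),\qquad |b_i(z,\Psi_\lambda)|+|G_i(\Psi_\lambda)|\le C(E(J)+\delta(J)). \tag{3.2}$$
Here $z$ has trace $x$, $\|z\|_1\le C$, and $G_i$ is regular.

**Corollary 3.3.** *Let $D<q<2$, $s=1/q-1/2$ and $N\ge2$. There is $L=O(\log N)$ such that, for regular loads, each of $\hat x$, $r_1(\hat x)$ and $r_2(\hat x)$ has the following properties. Its part on levels above $L$ has norm at most $N^{-2}$. It lies within $CN^{-s}$ of a vector with at most $N$ nonzero entries, all on levels at most $L$.*

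PROOF: Apply Lemma 3.2 with $Q=[0,1]$ to the components of the solution of (2.4). By (3.2), the $q$th powers of the absolute entries on level $\ell$ sum to at most $C2^{-\tau\ell}$. This gives the tail bound and a bound in $\ell^q$. The $n$th largest entry is thus at most $Cn^{-1/q}$, which gives the approximation bound. □

**3.2. Blocks of the interface matrices.** The next lemma follows the argument of [5].

**Lemma 3.4.** *Let $(\Omega',b')$ be $(\Omega,b)$ or $(\Omega_i,b_i)$, and let $R$ be an axis-parallel square. Let $Z\subset H^1(\Omega')^2$ be a subspace on which $b'(z,\chi^2z)=0$ for all Lipschitz $\chi$ supported in $2R$. For integers $k,n\ge1$, there are a cutoff $\chi$ equal to 1 on $R$ and a subspace of $Z$ of codimension at most $2kn^2$ on which*
$$\|\chi z\|_{1,\Omega'}\le C_kn^{-k}\|z\|_{1,\Omega'} .$$

PROOF: The product rule gives
$$|b'(\chi z,\chi z)-b'(z,\chi^2z)|\le C\|z\nabla\chi\|_0\big(\|\chi z\|_1+\|z\nabla\chi\|_0\big).$$
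Coercivity then yields $\|\chi z\|_1\le C\|z\nabla\chi\|_0$.

Choose equally spaced concentric squares $2R=R_0\supset\dots\supset R_k=R$, and standard cutoffs $\chi_j$ supported in $R_j$ and equal to 1 on $R_{j+1}$. For $j<k$, divide $R_j\cap\Omega'$ into an $n\times n$ grid of equal rectangles, and require $z$ to have mean zero on each. The Poincaré inequality gives
$$\|\chi_jz\|_{1,\Omega'}\le C_kn^{-1}\|\nabla z\|_{0,R_j\cap\Omega'} .$$
Combining these $k$ inequalities proves the lemma. □

We now classify pairs of indices $(\lambda,\mu)$. Fix an integer $n_0>3c_0$. For $0\le\ell\le\min(|\lambda|,|\mu|)$, let $Q$ and $Q'=Q+n2^{-\ell}$ be the dyadic intervals of length $2^{-\ell}$ containing $I_\lambda$ and $I_\mu$. Choose the first $\ell$ with $|n|\ge n_0$, or $\ell=\min(|\lambda|,|\mu|)$ if there is none. The *type* of the pair is
$$\omega=(j,j',n),\qquad j=|\lambda|-\ell,\quad j'=|\mu|-\ell,\qquad |\omega|:=j+j' .$$
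Always $|n|<2n_0$, and either $|n|\ge n_0$ or $\min(j,j')=0$.

For a matrix $M$, let $M^\omega$ retain only the entries of type $\omega$. It consists of *blocks* indexed by $Q$, with rows $I_\lambda\in\mathcal J_j(Q)$ and columns $I_\mu\in\mathcal J_{j'}(Q')$. Distinct blocks of one type share no row and no column.

**Theorem 3.5.** *For $M=S_1$, $S_2$ or $S^{-1}$, every block of type $\omega$ has Frobenius norm at most $C2^{-\tau|\omega|}$.*

PROOF: Let $x$ be a unit vector supported in the columns of the block. If $M=S_i$, put $z=H_ix$. If $M=S^{-1}$, let $z\in H^1(\Omega)^2$ solve
$$b(z,y)=\sum_\mu x_\mu|I_\mu|^{-1}[\psi_\mu,y]_{\Gamma_0},$$
so that $z$ has trace $S^{-1}x$. In both cases $\|z\|_1\le C$.

We first bound the largest singular value $\sigma_1$ of the block. By transposition we may assume $j\ge j'$. If $|n|\ge n_0$, all the $\psi_\mu$ involved vanish in $B_Q$, and we set $\Psi=0$. Otherwise $j'=0$, and $\Psi=\sum x_\mu\Psi_\mu$ satisfies $|\Psi|+|Q||\nabla\Psi|\le C$.

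For $M=S^{-1}$, Lemma 3.2 applies to the components of $z$, with $|g_0|\le C/|Q|$. For $M=S_i$, the function $z-\Psi$ vanishes on $\Gamma_0\cap B_Q$. Reflect it oddly across $\Gamma_0$, and reflect the equation. Lemma 3.2 then applies with $|W|\le C/|Q|$, and $\Psi$ itself contributes at most $C\delta(J)$ to $E(J)$. In both cases, taking $q=2$ and using (3.2) gives
$$\sigma_1^2\le C2^{-\tau j}\le C2^{-\tau|\omega|/2}.$$
If the rows have level $\ell_0$, this holds simply because $j\le\ell_0$.

If $\min(j,j')=0$, the block has rank at most four and we are done. Otherwise $|n|\ge n_0$. Let $R$ be the square circumscribed about $B_Q$. Since $2R$ does not meet $B_{Q'}$, Lemma 3.4 applies to the functions $z$ above.

The image of $x$ under the block depends only on $\chi z$, and has norm at most $C\|\chi z\|_1$. For $S^{-1}$ this follows from the Riesz basis property. For $S_i$ it follows from the bounded overlap of the $\Psi_\lambda$ on one level. Lemma 3.4 with $k=2$ and the min-max principle give $\sigma_\nu\le C/\nu$. Consequently
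$$\sum_\nu\sigma_\nu^2\le\sum_\nu\min(\sigma_1,C/\nu)^2\le C\sigma_1 .\qquad\square$$

Put $M^{[m]}=\sum_{|\omega|\le m}M^\omega$. There are $O(m)$ types with $|\omega|=m\ge1$. Hence, for some $\gamma\in(0,1]$,
$$\|M-M^{[m]}\|\le C2^{-\gamma m},\qquad M=S_1,\ S_2,\ S^{-1}. \tag{3.3}$$
Let $\mathcal N_m(\mu)$ be the set of $\lambda$ for which $(\lambda,\mu)$ has $|\omega|\le m$. It contains $\mu$ and has at most $C2^m$ elements. Their levels differ from $|\mu|$ by at most $m$.

## 4. Decomposition methods with nearly optimal communication

In this section we prove the upper bounds. Fix $q\in(D,2)$ and put $s=1/q-1/2\in(0,1/2)$.

**4.1. A quantized iteration.**

**Theorem 4.1.** *For regular loads and $N\ge2$, there is a deterministic procedure with $O(\log N)$ rounds and $O(N\log^2N)$ bits with the following outcome. Both processors know a vector $\tilde x$, and processor $i$ knows a vector $h_i$ supported on levels $O(\log N)$, such that*
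$$\|h_i\|\le CN^{-s},\qquad \|g-S\tilde x-h_1-h_2\|\le CN^{-2}.$$

PROOF: By coercivity there are uniform constants $\alpha>0$ and $\vartheta<1$ with $\|I-\alpha S\|\le\vartheta$. Let $P$ project onto levels at most $L$, and let $x^\circ$ be the $N$-term approximation of $\hat x$ from Corollary 3.3.

Let $\mathcal R_t$ round each entry toward zero to a multiple of $t$. Let $\mathcal T_t$ replace each entry $a$ by $\operatorname{sign}(a)(|a|-t)_+$. Choose a uniform bound $\rho_0\ge\|x^\circ\|$ and set
$$\rho_k=\rho_0\Big(\frac{1+\vartheta}2\Big)^k,\qquad t_k=\frac{(1-\vartheta)\rho_k}{16\alpha\sqrt N}.$$
Starting from $x^0=0$, the processors exchange their rounded residuals and both compute
$$x^{k+1}=\mathcal T_{2\alpha t_k}\Big(x^k+\alpha\sum_{i=1}^2\mathcal R_{t_k}Pr_i(x^k)\Big). \tag{4.1}$$

Suppose $\|x^k-x^\circ\|\le\rho_k$. The vector $y=P(x^k+\alpha S(\hat x-x^k))$ satisfies $\|y-x^\circ\|\le\vartheta\rho_k+CN^{-s}$. The argument of $\mathcal T$ in (4.1) differs from $y$ by at most $2\alpha t_k$ in each entry. Thus
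$$|x^{k+1}_\lambda|\le|y_\lambda|,\qquad |x^{k+1}_\lambda-y_\lambda|\le4\alpha t_k .$$
Use the first inequality off the support of $x^\circ$ and the second on it. This gives
$$\|x^{k+1}-x^\circ\|\le\vartheta\rho_k+CN^{-s}+4\alpha t_k\sqrt N\le\rho_{k+1},$$
provided $\rho_k\ge C_1N^{-s}$ for a suitable constant $C_1$. Stop at the first $k$ for which this condition fails, and put $\tilde x=x^k$. Then $k=O(\log N)$ and $\|\tilde x-\hat x\|\le CN^{-s}$.

Before the stop, $r_i(x^k)=r_i(\hat x)+S_i(\hat x-x^k)$ is within $C\rho_k$ of a vector with $N$ nonzero entries. It therefore has at most $N+C\rho_k^2/t_k^2=O(N)$ entries of modulus at least $t_k$. The index and rounded value of each take $O(\log N)$ bits.

Finally, processor 1 sends $w=\mathcal R_tPr_1(\tilde x)$ with $t=N^{-s-1/2}$. By the same argument, $w$ has $O(N)$ nonzero entries and $\|r_1(\tilde x)-w\|\le CN^{-s}$. Hence also $\|r_2(\tilde x)+w\|\le CN^{-s}$. Choose $m=O(\log N)$ with $2^{-\gamma m}\le N^{-2}$, let $P'$ project onto levels at most $L+m$, and set
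$$h_1=P'(r_1(\tilde x)-w),\qquad h_2=P'(r_2(\tilde x)+w).$$
The omitted part of the residual is
$$(I-P')S(I-P)\hat x+(I-P')(S-S^{[m]})(P\hat x-\tilde x).$$
Its norm is at most $CN^{-2}$ by Corollary 3.3 and (3.3). □

**4.2. A sampling method.**

**Theorem 4.2.** *Let $\theta>0$. Let $h,h'$ have norm at most 1 and support on levels $O(\log N)$, and let each be known to one of the processors. Then $\langle h',S^{-1}h\rangle$ can be estimated with root mean square error $O(N^{-1/2})$, using $O(1)$ rounds and $O(N^{1+\theta})$ bits.*

PROOF: *Step 1: an approximate inverse with inexpensive columns.* Put $m=\lceil\theta'\log_2N\rceil$ and $m'=\lceil2m/\gamma\rceil$, where $\theta'>0$ is small. Let $e_\mu$ be a coordinate vector. By Céa's lemma and (3.3), the Galerkin solution of $Sy=e_\mu$ on $\mathcal N_{m'}(\mu)$ has error at most $C2^{-2m}$. This remains true if the entries of $S_1$ in this finite system are rounded to a suitable number $O(m)$ of binary digits.

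Restrict the solution of the rounded system to $\mathcal N_m(\mu)$, and take it as column $\mu$ of a matrix $Y$. Processor 2 can compute any requested column of $Y$ from one message of $O(m4^{m'})$ bits. Choose $\theta'$ so that this is $O(N^{\theta/2})$.

Each block of $Y-(S^{-1})^{[m]}$ has at most $4\cdot2^m$ columns, and so has Frobenius norm at most $C2^{-3m/2}$. Only $O(m^2)$ types occur. Hence the blocks of $Y$ have bounded Frobenius norms, and
$$\|I-SY\|\le C2^{-\gamma m}\le CN^{-\gamma\theta'} .$$

*Step 2: reduction to short products.* Fix an integer $k\ge1/(\gamma\theta')$. Then
$$S^{-1}-Y\sum_{j<k}(I-SY)^j=S^{-1}(I-SY)^k$$
has norm $O(N^{-1})$. It suffices to estimate a bounded number of quantities $\langle h',M_r\cdots M_1h\rangle$, with $r\le2k$ and factors among $S_1,S_2,Y$.

Replace $S_i$ by $S_i^{[m_1]}$, with $m_1=O(\log N)$ sufficiently large. Every factor now has $N^{O(1)}$ nonzero entries in each row and column. In the factors and in $h$, discard all entries of modulus below $N^{-C_2}$, with $C_2$ sufficiently large. These changes cause an error $O(N^{-1})$. Each factor involves a common list of $T=O(\log^2N)$ types, and its blocks have bounded Frobenius norms.

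*Step 3: a random walk on indices.* We use random vectors with at most one nonzero entry. We may assume $h\ne0$. Choose $\mu$ with probability $h_\mu^2/\|h\|^2$, and set $X=\|h\|^2h_\mu^{-1}e_\mu$. Then $\mathbb EX=h$ and $\sup_\lambda\mathbb EX_\lambda^2\le1$.

To apply a factor $M$ to $X=we_\mu$, choose one of the $T$ types $\omega$ uniformly. If $M^\omega e_\mu=0$, set $X'=0$. Otherwise choose $\lambda$ with probability $(M^\omega_{\lambda\mu})^2/\|M^\omega e_\mu\|^2$, and set
$$X'=w\,T\,\frac{\|M^\omega e_\mu\|^2}{M^\omega_{\lambda\mu}}\,e_\lambda .$$
Then $\mathbb E(X'\mid X)=MX$, and
$$\mathbb E(X'_\lambda)^2=T\sum_\omega\ \sum_{\mu:\,M^\omega_{\lambda\mu}\ne0}\|M^\omega e_\mu\|^2\,\mathbb EX_\mu^2\le CT^2\sup_\mu\mathbb EX_\mu^2 .$$
Indeed, for fixed $\lambda$ and $\omega$, the inner sum runs over columns of a single block.

After all factors have been applied, $\langle h',X\rangle$ has the required mean. Its second moment is
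$$\sum_\lambda(h'_\lambda)^2\,\mathbb EX_\lambda^2\le CT^{4k}.$$
The average of $NT^{4k}$ independent copies has variance $O(N^{-1})$.

Processor $i$ performs the steps involving $S_i$. Processor 2 performs those involving $Y$, after obtaining the required column. Every index visited has level $O(\log N)$, and so takes $O(\log N)$ bits. The multipliers have modulus $N^{O(1)}$, so $O(\log N)$ digits of each determine their product within $O(N^{-1})$. Running all copies in parallel gives the stated numbers of rounds and bits. □

**4.3. Computation of the control.** Let $O_ix$ be $-\beta^{-1}$ times the trace on $\Gamma_i$ of the second component of $H_ix$. Then
$$\hat p|_{\Gamma_i}=p_i^0+O_i\hat x,$$
where $p_i^0$ comes from $z_i(0)$. Processor $i$ knows $p_i^0$ and the compact operator $O_i:\ell^2\to L^2(\Gamma_i)$.

**Lemma 4.3.** *For $\theta>0$ and $0<\varepsilon<1/2$, processor $i$ can find an orthogonal projection $\Pi_i$ in $L^2(\Gamma_i)$ of rank at most $C\varepsilon^{-\theta}$ such that $\|(I-\Pi_i)O_i\|\le C\varepsilon$.*

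PROOF: Traces of $H^1(\Omega_i)$ functions are bounded in $L^4(\Gamma_i)$. Hence the part of $\Gamma_i$ within $\varepsilon^4$ of the endpoints of $\Gamma_0$ contributes at most $C\varepsilon\|x\|$ to $\|O_ix\|_{0,\Gamma_i}$.

Cover the rest by $O(\log(1/\varepsilon))$ squares $R$ with $2R$ disjoint from $\overline{\Gamma_0}$. Apply Lemma 3.4 to each, with $n=\lceil\varepsilon^{-2/k}\rceil$. We get $\|O_ix\|_{0,\Gamma_i}\le C_k\varepsilon\|x\|$ on a subspace of codimension at most $C_k\varepsilon^{-4/k}\log(1/\varepsilon)$. Take $k>4/\theta$ and project onto the leading left singular vectors of $O_i$. □

PROOF OF THE UPPER BOUNDS IN THEOREM 2.2: Let $\phi$ belong to an orthonormal basis of the range of $\Pi_i$. Consider the transposed problem with the regular load $G_i^*(u,\xi)=-\beta^{-1}[\phi,\xi]_{\Gamma_i}$ on $\Omega_i$, and zero load on the other subdomain. By (2.5),
$$[\phi,O_i\hat x]_{\Gamma_i}=\langle g^*,S^{-1}g\rangle .$$
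Apply Theorem 4.1 to the original and the transposed problems, and use the identity
$$\langle g^*,S^{-1}g\rangle=\langle g^*,\tilde x\rangle+\langle\tilde x^*,g-S\tilde x\rangle+\langle g^*-S^T\tilde x^*,S^{-1}(g-S\tilde x)\rangle . \tag{4.2}$$
The first two terms are sums of bounded, locally known numbers. These are sent with error $N^{-2}$. The last term equals
$$\sum_{j,l=1}^2\langle h_j^*,S^{-1}h_l\rangle+O(N^{-2}).$$
The deterministic method omits it, with error $O(N^{-2s})$. The randomized method estimates it by Theorem 4.2, with root mean square error $O(N^{-2s-1/2})$.

Treat all $O(\varepsilon^{-\theta})$ basis functions in parallel. Let $a=2s$ in the deterministic case and $a=2s+1/2$ in the randomized case. The error in the control, or its root mean square, is at most
$$C\varepsilon+C\varepsilon^{-\theta/2}N^{-a}.$$
Take $N=\lceil\varepsilon^{-(1+\theta/2)/a}\rceil$. The cost is $O(\varepsilon^{-\theta}N^{1+\theta})$, in $O(\log(1/\varepsilon))$ rounds. Replacing $\varepsilon$ by a small fixed multiple gives accuracy $\varepsilon$, by Markov's inequality in the randomized case.

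Finally, $1/a$ equals $q/(2-q)$ in the first case and $2q/(4-q)$ in the second. Letting $\theta\to0$ and $q\to D$ proves the upper bounds. □

## 5. Lower bounds for all decomposition methods

In this section we encode an inner product in the optimal control. The idea is to use coordinates in which the interface is a fractal curve, and to place many small inclusions on its two sides.

**5.1. The reference problem.** Fix $0<d<D$. Constants may now depend on the reference problem constructed below.

In (Q2), the Hölder continuity of $F_2$ gives $\dim_HF_1(\mathbb R)\ge(K'/K)\dim_HF(\mathbb R)$. We can therefore choose $K'<K$ and a $K'$-quasiconformal map $F$ with $\dim_HF(\mathbb R)>d$. Let $\mathcal O$ be the disc with center $(1/2,0)$ and radius $1/4$. After precomposing with a similarity that preserves $\mathbb R$, we may assume $\dim_HF(\mathbb R\cap\mathcal O)>d$. Set
$$(A_0,c)=(A_F,0)\ \text{ in }\mathcal O,\qquad (A_0,c)=(I,1)\ \text{ in }\Omega\setminus\mathcal O,\qquad f=0 .$$
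Write $a^0$ and $\mathcal A^0$ for the corresponding forms.

Choose $\psi\in L^2(\Gamma)$ so that the solution of $a^0[w_0,v]=[\psi,v]_\Gamma$ is nonconstant in $\mathcal O$. Such a $\psi$ exists. Otherwise, some nontrivial combination of two independent data would give a solution vanishing in $\mathcal O$. That solution would satisfy $-\Delta w+w=0$ throughout $\Omega$, and would vanish identically by analyticity, a contradiction.

Take $\chi\in C_c^\infty(\Omega)$ equal to 1 near $\overline{\mathcal O}$, and put
$$U=2\nabla\chi\cdot\nabla w_0+w_0\Delta\chi .$$
Scale $\psi$ so that $\|U\|_{0,\Omega}\le1$. Since $a^0[\chi w_0,w]=-[U,w]_\Omega$, the solution of (2.3) is $z_0=(0,\chi w_0)$.

Define $v_0$ by $a^0[u,v_0]=[u,w_0]_\Omega$ for all $u$. With $y_0=(v_0,w_0)$ and $\phi=\psi+\beta^{-1}v_0|_\Gamma$, we have
$$\mathcal A^0((u,\xi),y_0)=[\phi,\xi]_\Gamma\qquad\forall(u,\xi)\in H^1(\Omega)^2. \tag{5.1}$$

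By (Q3), $w_0=h\circ F$ in $\mathcal O$, with $h$ harmonic and nonconstant. The zeros of $\nabla h$ are isolated. By countable stability of Hausdorff dimension, there is a disc $V$ with $\overline V\subset F(\mathcal O)$ such that
$$\nabla h\ne0\ \text{ on }\overline V,\qquad \dim_H\big(F(\mathbb R)\cap\tfrac14V\big)>d .$$

**5.2. Perturbations of the coefficient.** Let $\rho$ be small and $N=\lfloor\rho^{-d}\rfloor$. Lower box dimension is at least Hausdorff dimension. Hence, for every sufficiently small $\rho$, there are $2N$ points $\zeta_j\in F(\mathbb R)\cap\frac14V$ at mutual distances at least $\rho\log(1/\rho)$.

For real $x$ and $t$, quasisymmetry gives
$$|F(x+it)-F(x)|\le C\operatorname{dist}(F(x+it),F(\mathbb R)).$$
Thus, for $i=1,2$, there are discs $V_j^i\subset F(\Omega_i)$ of radius $\rho$ whose centers $o_j^i$ are within $C\rho$ of $\zeta_j$. For small $\rho$, all these discs are disjoint and lie in $\frac13V$. Let $\nu_j$ be a unit vector parallel to $o_j^1-o_j^2$.

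On $V_j^i$, let $\tilde A$ be the multiple of a reflection matrix that sends $\nabla h$ to $\nu_j$. Define
$$A_j^i=(\det F')(F')^{-1}(\tilde A\circ F)(F')^{-T}$$
on $F^{-1}(V_j^i)$, and $A_j^i=0$ elsewhere. These matrices are symmetric and uniformly bounded, and
$$\int_\Omega A_j^i\nabla w_0\cdot\nabla w=\int_{V_j^i}\nu_j\cdot\nabla(w\circ F^{-1}). \tag{5.2}$$

For $x^1,x^2\in[-1,1]^{2N}$, consider
$$A=A_0+t_1\sum_jx_j^1A_j^1+t_2\sum_jx_j^2A_j^2 .$$
Because $K'<K$, the data are admissible for real $|t_1|,|t_2|\le t_0$, with $t_0>0$ independent of $\rho,x^1,x^2$. The data on $\Omega_i$ depend only on $t_i$ and $x^i$. Put
$$\Phi(t_1,t_2)=[\phi,\xi]_\Gamma=-\beta[\phi,\hat p]_\Gamma .$$
The operator of (2.3) is affine in $(t_1,t_2)$ and invertible at the origin. By a Neumann series, $\Phi$ is holomorphic and bounded on a complex bidisc about the origin. The bidisc and the bound are independent of $\rho,x^1,x^2$.

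**Lemma 5.1.** *There is a matrix $M$, independent of $x^1$ and $x^2$, with $\partial_1\partial_2\Phi(0,0)=\langle x^1,Mx^2\rangle$. For small $\rho$, it has an invertible $N\times N$ principal submatrix $M_*$ with $\|M_*^{-1}\|_{\ell^\infty\to\ell^\infty}\le C\rho^{-2}$.*

PROOF: Define
$$\mathcal B_j^i(z,y)=\int_\Omega\big(A_j^i\nabla u\cdot\nabla v+A_j^i\nabla\xi\cdot\nabla w\big),$$
and let $z_j^i$ solve
$$\mathcal A^0(z_j^i,y)=-\mathcal B_j^i(z_0,y)=-\int_{V_j^i}\nu_j\cdot\nabla(w\circ F^{-1}). \tag{5.3}$$
Differentiating (2.3) twice and using (5.1) gives the first assertion, with
$$M_{jk}=-\mathcal B_j^1(z_k^2,y_0)-\mathcal B_k^2(z_j^1,y_0). \tag{5.4}$$

The dipole potential
$$P_j^i(\zeta)=-\tfrac12\,\nu_j\cdot(\zeta-o_j^i)\,\min\{1,\rho^2|\zeta-o_j^i|^{-2}\}$$
satisfies $\operatorname{div}(\nabla P_j^i+\nu_j\mathbf 1_{V_j^i})=0$ in the plane. Fix $\chi_1\in C_c^\infty(V)$ equal to 1 on $\frac12V$. We claim that
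$$z_j^i=\big(0,(\chi_1P_j^i)\circ F\big)+e_j^i,\qquad \|e_j^i\|_{1,\Omega}\le C\rho^2. \tag{5.5}$$

Insert the first term of (5.5) in (5.3). It is supported in $\mathcal O$, where $c=0$. By (Q3), the left-hand side becomes $\int_V\nabla(\chi_1P_j^i)\cdot\nabla\tilde w$, with $\tilde w=w\circ F^{-1}$. Both sides now depend only on $\nabla\tilde w$, so we may take $\tilde w$ to have mean zero on $V$. Their difference is
$$\int_V\big(P_j^i\,\nabla\chi_1\cdot\nabla\tilde w-\tilde w\,\nabla P_j^i\cdot\nabla\chi_1\big).$$
On the support of $\nabla\chi_1$, both $P_j^i$ and its gradient are $O(\rho^2)$. The difference is therefore at most $C\rho^2\|\nabla\tilde w\|_{0,V}\le C\rho^2\|w\|_{1,\Omega}$. Stability of (2.3) proves (5.5).

Let $M^0$ be the contribution of the dipoles to (5.4). By (5.2) and the mean value property,
$$M^0_{jk}=-\pi\rho^2\big(\nu_j\cdot\nabla P_k^2(o_j^1)+\nu_k\cdot\nabla P_j^1(o_k^2)\big).$$
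In particular, for some $c_1>0$,
$$M^0_{jj}=-\frac{\pi\rho^4}{|o_j^1-o_j^2|^2}\le-c_1\rho^2 .$$
Counting separated points in dyadic annuli gives
$$\sum_{k\ne j}|M^0_{jk}|\le C\rho^4\sum_{k\ne j}|\zeta_j-\zeta_k|^{-2}\le\frac{C\rho^2}{\log(1/\rho)} .$$

Let $\Sigma_\rho$ be the union of the discs $V_j^i$. Its area is $O(\rho^{2-d})$, which tends to zero. The supports of the $A_j^i$ are disjoint, so for each $k$, (5.5) gives
$$\sum_j|\mathcal B_j^1(e_k^2,y_0)|\le C\rho^2\|\nabla(y_0\circ F^{-1})\|_{0,\Sigma_\rho}=o(\rho^2).$$
The same holds with the superscripts exchanged.

Thus the absolute entries of $M-\operatorname{diag}(M^0_{jj})$ sum to $o(N\rho^2)$. For small $\rho$, at least $N$ of its rows have absolute sum at most $c_1\rho^2/2$. The principal submatrix of $M$ on $N$ such indices is diagonally dominant with margin $c_1\rho^2/2$. This proves the bound on its inverse. □

**5.3. Reduction to inner products.** Suppose processor $i$ holds $\sigma^i\in\{-1,1\}^N$. We use two known lower bounds.

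- **(L1)** Deterministically estimating $\langle\sigma^1,\sigma^2\rangle$ with error less than $N/4$ requires at least $N/C$ bits. Indeed, the Gilbert–Varshamov bound gives $2^{N/C}$ vectors with pairwise inner products at most $N/2$. The estimate decides equality on this set, and the fooling set bound applies [19].
- **(L2)** Estimating $\langle\sigma^1,\sigma^2\rangle$ within $\sqrt N$ with probability at least $2/3$ requires at least $N/C$ bits, even with shared randomness. This follows from [7, Theorem 2.6], which gives that bound for distinguishing Hamming distance at most $N/2-\sqrt N$ from distance greater than $N/2+\sqrt N$.

PROOF OF THE LOWER BOUNDS IN THEOREM 2.2: Take a decomposition method of accuracy $\varepsilon$ and cost $\mathcal C$. The reference problem and $M_*$ do not depend on $\sigma^1,\sigma^2$, so both processors know them. On the indices of $M_*$, the processors set
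$$x^1=\sigma^1,\qquad x^2=c_2\rho^2M_*^{-1}\sigma^2 ,$$
and they set the other entries to zero. By Lemma 5.1, a fixed $c_2>0$ ensures $\|x^2\|_\infty\le1$. Moreover,
$$\partial_1\partial_2\Phi(0,0)=c_2\rho^2\langle\sigma^1,\sigma^2\rangle .$$

Fix an integer $n\ge3$ and put $\eta=\varepsilon^{1/n}$. For small $\varepsilon$, run the method at the $n^2$ points $(t_1,t_2)=(j\eta,k\eta)$, $0\le j,k<n$. After each run, another $O(\log(1/\varepsilon))$ bits give $\Phi$ within $C\varepsilon$. In the randomized case, repeat each run a bounded number of times and take medians, so that all $n^2$ values are accurate with probability at least $2/3$.

Apply the tensor-product difference formula for $\partial_1\partial_2$ on these points. It is exact for polynomials of total degree less than $n$. The Taylor remainder of $\Phi$ at the points is $O(\eta^n)$, so the error is at most $C_n\eta^{-2}(\eta^n+\varepsilon)$. We have therefore estimated $\langle\sigma^1,\sigma^2\rangle$ with error at most
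$$C_n\varepsilon^{1-2/n}\rho^{-2},$$
using at most $C_n(\mathcal C+\log(1/\varepsilon))$ bits.

In the deterministic case, choose $\rho^{2-d}$ to be a large constant times $\varepsilon^{1-2/n}$. The error is then less than $N/4$, and (L1) gives
$$\mathcal C\ge C^{-1}\varepsilon^{-(1-2/n)\,d/(2-d)} .$$
In the randomized case, choose $\rho^{2-d/2}$ to be a large constant times $\varepsilon^{1-2/n}$. The error is then at most $\sqrt N$, and (L2) gives
$$\mathcal C\ge C^{-1}\varepsilon^{-(1-2/n)\,2d/(4-d)} .$$
Both bounds hold for all sufficiently small $\varepsilon$. Letting $n\to\infty$ and $d\to D$ completes the proof. □

**5.4. The boundary value problem.** The same exponents govern decomposition of the state equation alone.

**Corollary 5.2.** *For admissible data, let $u$ solve (2.1) with $p=0$. The conclusions of Theorem 2.2 also hold for computing the number $[U,u]_\Omega$ within $\varepsilon$.*

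PROOF: Sections 2.4, 3, 4.1 and 4.2 apply to the scalar forms $a_i$ in place of $b_i$. Up to locally known terms, $[U,u]_\Omega$ equals $\langle g^*,S^{-1}g\rangle$, where $g^*$ comes from the load $U$. Identity (4.2) then gives the upper bounds.

For the lower bounds, take $A_0,c,U$ from Section 5.1, and put $f=-U$ and $\Phi=-[U,u]_\Omega$. At $A_0$, both the state and the dual solution equal $\chi w_0$. Lemma 5.1 holds with the same proof, using scalar functions and $z_0=y_0=\chi w_0$. Section 5.3 is unchanged. □

In this setting, the whole optimal control therefore requires no more communication, up to a factor $\varepsilon^{o(1)}$, than a single weighted average of the uncontrolled state.
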